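# Which Randomized Learners Solve Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosin and Belew showed that competition finds a perfect game strategy in polynomial time if new strategies are sampled roughly uniformly from those that defeat all earlier opponents. We replace their sufficient condition with one that is necessary and sufficient. Every randomization criterion has a *ladder number* $\lambda$ which, within a factor of 4, is the time needed to climb to the top of a worst-case ranking. Our main result (Theorem 5) solves every game with an expected $O(\lambda k'\lg|\mathcal X|)$ strategies, where $\mathcal X$ is the set of second-player strategies and $k'$ bounds the size of the second player's replies. Conversely, every competitive algorithm needs $\lambda/2$ strategies on some game. For Rosin and Belew's $(p,q)$-criterion, with first-player set $\mathcal H$, our bound is $O(k'\lg|\mathcal H|\lg|\mathcal X|/(p^2q))$. This is smaller than theirs by a factor $k'$, and we prove it optimal among all competitive algorithms. The characterization also settles two learners that are far from uniform: minimizing small random weights succeeds in polynomial time, while random backtracking needs exponential time.

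## 1 Introduction

A system that learns a game by competition keeps producing strategies that beat the ones it already has. Whether this leads anywhere depends on how each new strategy is picked. A learner that always makes the smallest possible improvement can take exponentially long, even in the game where the larger number wins.

Rosin and Belew [1] showed that randomization can overcome this difficulty. Suppose the first-player learner gives a fraction $p$ of the feasible strategies at least $q$ times their uniform probability, and the second-player learner replies with at most $k'$ strategies at a time. Their main theorem [1, Theorem 4] shows that the *covering competitive algorithm* finds a perfect strategy after an expected

$$O\!\left(\frac{k'^2}{p^2q}\lg|\mathcal H|\lg|\mathcal X|\right) \tag{1}$$

strategies. They asked which other restrictions on the learner would suffice. The question matters because strategy learners are usually optimizers or search procedures, whose outputs may be very far from uniform.

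We answer it for every restriction that specifies which distributions are allowed on each feasible set. The game of naming the larger number turns out to be the only obstacle. A learner that handles every version of that game quickly handles all games, at the price of a factor $O(k'\lg|\mathcal X|)$.

Section 2 describes the model and earlier work. Section 3 introduces the ladder number and shows that time bounds must depend on it. Section 4 estimates it for two simple learners. Section 5 proves the main upper bound and derives the characterization. Section 6 gives a matching lower bound for the $(p,q)$-criterion, and Section 7 lists some remaining questions.

## 2 Preliminaries

### 2.1 Definition of Games

We use the model of [1]. A game has finite sets $\mathcal H$ and $\mathcal X$ of first- and second-player strategies. For each $h\in\mathcal H$ and $x\in\mathcal X$, exactly one of $h\succ x$ ($h$ defeats $x$) and $x\succ h$ holds. We write $h\succ B$ if $h$ defeats every member of $B$. A set $B\subseteq\mathcal X$ *covers* $A\subseteq\mathcal H$ if each member of $A$ loses to some member of $B$.

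A strategy $h$ is *perfect* if $h\succ\mathcal X$, and we assume that one exists. A *teaching set* covers all the imperfect strategies. The *specification number* $k$ is the least size of a teaching set. In asymptotic bounds we take $|\mathcal H|,|\mathcal X|\ge2$.

### 2.2 Framework for Game Learning

There are two *strategy learning algorithms*, or learners.

- Given $B\subseteq\mathcal X$, the learner $L_1$ returns a member of the *feasible set* $\{h:h\succ B\}$.
- Given a set $A$ of imperfect strategies, $L_2$ returns a nonempty cover of $A$ of size at most $k'$, where $k\le k'\le|\mathcal X|$. Its feasible set consists of all such covers. It reports failure if $A$ contains a perfect strategy.

A *competitive algorithm* calls the learners repeatedly, and may pass them only strategies returned by earlier calls. Its *time* is the number of strategies returned, counting repetitions. It succeeds when it obtains a perfect strategy.

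### 2.3 Randomization Criteria

Let $U$ be a finite universe of strategies, such as $\{0,1\}^n$. A *criterion* $\mathcal D$ on $U$ assigns to each nonempty $Y\subseteq U$ a set $\mathcal D_Y$ of probability distributions on $Y$. Some of these sets may be empty, but not all of them.

In a game with $\mathcal H\subseteq U$, the learner $L_1$ *obeys* $\mathcal D$ if, at every call with feasible set $Y$, the conditional distribution of its output given the entire past belongs to $\mathcal D_Y$. The choice within $\mathcal D_Y$ may depend on the game and the history in any way. The same definition applies to $L_2$, with a universe of covers. When $k'=1$ we identify a cover with its single member.

For example, the *$(p,q)$-criterion* of [1], with $0<p,q\le1$, allows every distribution that gives probability at least $q/|Y|$ to each of at least $p|Y|$ members of $Y$. The *unrestricted* criterion allows all distributions. A particular learner whose behavior depends only on the feasible set is itself a criterion, with one distribution for each $Y$.

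### 2.4 Related Work

Sampling uniformly from the surviving candidates underlies the exact learning algorithm of Bshouty et al. [2] and Cai's proof that $S_2^p\subseteq ZPP^{NP}$ [3]. Cai draws a batch of surviving strategies and then finds one opponent that defeats the whole batch. We take batching from this work. For a uniform learner, that argument already saves the factor $k'$ in (1). Later algorithms for succinct games use sampling from multiplicative weights [4] or approximate counting [5]. These results prescribe how candidates are generated, whereas we determine which ways of generating them work.

Rosin and Belew announce that a long version of [1] shows (1) to be nearly tight. We have not seen that version. Our lower bound applies to every competitive algorithm and is tight up to a constant factor.

Random counterexamples to equivalence queries are studied in [6, 7], where the algorithm chooses its own hypotheses. Blanchard, Shetty and Rakhlin [8] prove a result in online learning that is similar in spirit to ours: a family of input distributions permits learning of all VC classes exactly when it permits learning of all threshold classes. Their condition is a form of domination by one reference measure. Our distributions vary with a feasible set that may shrink exponentially, and the distinction of interest is between polynomial and superpolynomial time.

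The ladder number is a relative of the eluder dimension [9], particularly its distributional and $\ell_1$ forms [10, 11]. As in that literature, our upper bound combines a martingale estimate with a combinatorial one. Lemma 1(a) uses the standard deletion argument for independent sets [12]. Example 2 uses the isolation lemma [13], with a potential argument reminiscent of the counting of Pareto optima in [14].

## 3 Competitive Algorithm Performance

We first identify the parameter on which time bounds must depend.

### 3.1 Ladder Number

A *ladder* for $\mathcal D$ is a finite sequence of *rungs* $(Y_1,D_1),\dots,(Y_L,D_L)$ with $Y_1\supseteq\dots\supseteq Y_L\neq\emptyset$ and $D_i\in\mathcal D_{Y_i}$. Its *overlap* is

$$W=\sum_{i<j}D_i(Y_j),$$

and its *value* is $L-W$. The *ladder number* $\lambda=\lambda(\mathcal D)$ is the supremum of the values of all ladders. Every subsequence of a ladder is a ladder, and the empty one has value 0. A single rung shows that $\lambda\ge1$.

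Call a ladder *steep* if $\sum_{j>i}D_i(Y_j)<1$ for every $i$. The sets of a steep ladder are strictly decreasing.

**Lemma 1**

*(a) Every ladder satisfies $\theta L-\theta^2W\le\lambda$ for $0\le\theta\le1$. If $W\le zL$ with $z\ge0$, then $L\le(1+4z)\lambda$.*

*(b) There is a steep ladder with at least $\lambda$ rungs. In particular, $\lambda\le|U|$.*

**Proof:** (a) Keep each rung independently with probability $\theta$. The resulting ladder has expected value $\theta L-\theta^2W$. If $W\le zL$, the choice $\theta=1/(1+2z)$ gives

$$\lambda\ge L\,\frac{1+z}{(1+2z)^2}\ge\frac{L}{1+4z}.$$

(b) Deleting a rung $i$ with $\sum_{j>i}D_i(Y_j)\ge1$ does not lower the value. Repeating this turns any ladder into a steep one whose length is at least the original value. Steep ladders have at most $|U|$ rungs, so there is a longest one, and its length is at least $\lambda$. $\Box$

The ladder number has a direct interpretation. To *climb* a ladder, start on rung 1. On rung $i$, draw $h$ from $D_i$ and move to the first rung whose set omits $h$, stopping if there is none. Thus the sets define a ranking, and each draw must outrank the previous one. Let the *climbing time* $\tau$ be the supremum, over ladders, of the expected number of draws.

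**Lemma 2** *Every criterion satisfies $\lambda\le\tau\le4\lambda$. If no $\mathcal D_Y$ is empty, then $\tau\ge\ln|U|$.*

**Proof:** Fix a ladder, and let $g_i$ be the probability that the climb visits rung $i$. Rung $j$ is missed exactly when a draw on an earlier rung lands in $Y_j$, and this can happen at most once. Hence

$$1-g_j=\sum_{i<j}g_iD_i(Y_j). \tag{2}$$

Since $g_i\le1$, summing (2) gives $\sum_jg_j\ge L-W$. So $\tau\ge\lambda$.

Now keep each rung $i$ independently with probability $g_i/2$. By (2), the expected value of the resulting ladder is

$$\tfrac12\sum_jg_j-\tfrac14\sum_jg_j(1-g_j)\ge\tfrac14\sum_jg_j.$$

So $\tau\le4\lambda$.

For the last claim, fix one allowed distribution for each $Y$, and climb the ladder of upper segments of a uniformly random ordering of $U$. Given the sets and draws so far, the ordering within the current set is uniform. The next draw therefore has a uniform position in it. The expected number $t_N$ of further draws from a set of size $N$ satisfies $t_0=0$ and $t_N=1+\frac1N\sum_{j<N}t_j$. Thus $t_N=1+\frac12+\dots+\frac1N\ge\ln N$. $\Box$

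### 3.2 Dependence on the Ladder Number Is Necessary

The next lemma allows both learners to be restricted. It shows that two learners with large ladder numbers cannot make up for each other.

**Lemma 3** *Let $\mathcal D$ and $\mathcal E$ be criteria on $U$ and $V$. There is a game with $\mathcal H\subseteq U$, $\mathcal X\subseteq V$ and $k\le k'=1$, together with memoryless learners $L_1$ and $L_2$ obeying $\mathcal D$ and $\mathcal E$, on which every competitive algorithm takes expected time at least $\frac12\min\{\lambda(\mathcal D),\lambda(\mathcal E)\}$.*

**Proof:** Take steep ladders $(Y_i,D_i)$ and $(Z_i,E_i)$ from Lemma 1(b), and truncate the longer so that both have length $L\ge\min\{\lambda(\mathcal D),\lambda(\mathcal E)\}$. Let $\mathcal H=Y_1$ and $\mathcal X=Z_1$. The *rank* of a strategy is the last index of a set in its ladder that contains it. Put $h\succ x$ if $h$ has higher rank than $x$, or if $h$ has rank $L$. The perfect strategies are those in $Y_L$, and any member of $Z_L$ forms a teaching set.

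Until a perfect strategy appears, the feasible set of every call is some $Y_i$ or $Z_i$. Let the learner draw from $D_i$ or $E_i$ accordingly.

Let $r_t$ be the highest rank returned in the first $t$ calls, with $r_0=0$. The next call has index $i\le r_t+1$. By steepness, the rank of its output exceeds $i$ by less than 1 in expectation. So the conditional expectation of $r_{t+1}-r_t$ is at most 2. If call $T$ is the first to return a perfect strategy, then $r_T=L$. Either $\mathbb ET$ is infinite, or summing the increments gives $L\le2\,\mathbb ET$. $\Box$

The unrestricted criterion on $V$ has ladder number $|V|$: delete one element per rung, and put all the probability on the element about to be deleted. Taking $|V|=|U|$, we see that with an unrestricted $L_2$ every competitive algorithm needs time $\lambda(\mathcal D)/2$ on some game with $k'=1$ and $|\mathcal X|\le|U|$.

### 3.3 Criteria with Small Ladder Number

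**Lemma 4**

*(a) The $(p,q)$-criterion has $\lambda\le2(1+\ln|U|)/(p^2q)$.*

*(b) Let $\mu$ be a distribution on $U$, and let $\mu(P)>0$. The criterion that allows only $\mu(\cdot\mid Y)$, on sets $Y\supseteq P$, has $\lambda\le1+\ln(1/\mu(P))$.*

*(c) The criterion that allows $\mathcal D_Y\cup\mathcal D'_Y$ has ladder number at most $\lambda(\mathcal D)+\lambda(\mathcal D')$.*

*(d) Let $0<\gamma\le1$. The criterion that allows $\gamma D+(1-\gamma)D'$, with $D\in\mathcal D_Y$ and $D'$ any distribution on $Y$, has ladder number at most $\lambda(\mathcal D)/\gamma$.*

**Proof:** (a) Consider a climb whose current set has size $N$. List its members in increasing order of the number of ladder sets containing them. If the draw has position $a$ in this list, the next set has size at most $N-a$, where stopping counts as size 0. The criterion gives

$$\mathbb E\,a\ge\frac qN\,(1+2+\dots+\lceil pN\rceil)\ge\frac{p^2qN}{2}.$$

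The potential $1+\frac12+\dots+\frac1N$ falls by at least $a/N$, and so by at least $p^2q/2$ in expectation. It is nonnegative and starts at no more than $1+\ln|U|$. This bounds $\tau$, and $\lambda\le\tau$.

(b) Since $1-y\le\ln(1/y)$, the value of a nonempty ladder is at most

$$1+\sum_{i<L}\left(1-\frac{\mu(Y_{i+1})}{\mu(Y_i)}\right)\le1+\ln\frac{\mu(Y_1)}{\mu(Y_L)}\le 1+\ln\frac1{\mu(P)}.$$

(c) Split the rungs into a ladder for $\mathcal D$ and a ladder for $\mathcal D'$. Their overlaps add up to at most the original overlap.

(d) Let $W_0$ be the overlap when each mixture is replaced by its component from $\mathcal D$. Then $L-W\le L-\gamma W_0\le\lambda(\mathcal D)/\gamma$, by Lemma 1(a) with $\theta=\gamma$. $\Box$

By (b) and Lemma 2, uniform sampling has the least ladder number, up to a constant factor, among criteria defined on all subsets of $U$.

## 4 Two Simple Strategy Learning Algorithms

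We next consider two inexpensive ways to randomize a search over $U=\{0,1\}^n$. Both can be exponentially far from uniform, but their ladder numbers are very different.

### 4.1 Randomizing the Search

**Example 1 (Random Backtracking)** The learner sets the bits from left to right. When both values of a bit can be extended to a feasible strategy, it tosses a fair coin. This is the output distribution of a depth-first search that tries the two values in random order. Its ladder number $\lambda_n$ is $2^{\Omega(n)}$.

To prove this, note first that $\lambda_n$ is nondecreasing, since a bit can be held fixed. It is unbounded by Lemma 2. So it suffices to show that, for $c=600$,

$$\lambda_{n+c}\ge2\lambda_n\qquad\text{whenever }\lambda_n\ge3c+6.$$

Take a steep ladder $(A_1,E_1),\dots,(A_L,E_L)$ on $n$ bits with $L\ge\lambda_n$. Place $c$ copies of $\{0,1\}^n$ in $\{0,1\}^{n+c}$, giving copy $j$ the prefix $1^{j-1}0^{c-j+1}$. If the feasible set lies in these copies and meets exactly copies $g,\dots,c$, the learner enters copy $g+\delta$ with probability at most $2^{-\delta}$. Inside that copy it behaves as the $n$-bit learner.

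We build a ladder of $c$ stages, each with $m=\lceil L/3\rceil$ rungs. Every copy starts with the set $A_1$. In stage $g$ the copies before $g$ are empty. For copy $g+\delta$, divide the stage into $\lceil m/(\delta+1)^2\rceil$ blocks of at most $(\delta+1)^2$ consecutive rungs. Each time this copy begins a new block, it moves to the next set in the list $A_1,A_2,\dots$. Over all stages a copy uses at most

$$\sum_{\delta=0}^{c-1}\left\lceil \frac m{(\delta+1)^2}\right\rceil\le2m+c\le L$$

sets, so the list is long enough. Let $Y_s$ be the union of the copies' sets at rung $s$, and let $D_s$ be the learner's distribution on it.

From stage $g$ onward, copy $g+\delta$ keeps each set for at most $(\delta+1)^2$ rungs. Steepness gives $\sum_{a'\ge a}E_a(A_{a'})\le2$ for every $a$. Hence every rung $s$ satisfies

$$\sum_{t>s}D_s(Y_t)\le\sum_{\delta\ge0}2^{-\delta}\cdot2(\delta+1)^2=24.$$

Lemma 1(a) now gives $\lambda_{n+c}\ge cm/97\ge2\lambda_n$.

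By Lemma 3, every competitive algorithm using this learner needs time $2^{\Omega(n)}$ on some game with $k'=1$ and $\lg|\mathcal H|,\lg|\mathcal X|\le n$.

### 4.2 Randomizing the Objective

**Example 2 (Random Weights)** At each call the learner draws fresh independent weights $w_1,\dots,w_n$, uniform on $\{1,\dots,2n\}$. It returns a feasible $h$ minimizing $w\cdot h$, with ties broken arbitrarily. On $Y=U$ it always returns the zero vector, so it violates the $(p,q)$-criterion for every $p>2^{-n}$. Nevertheless,

$$\lambda\le8n^2+2.$$

The isolation lemma [13] states that, for any nonempty $Y\subseteq\{0,1\}^n$, such weights have a unique minimizer in $Y$ with probability at least $1/2$. Let $\Phi(Y)=\mathbb E\min_{h\in Y}w\cdot h$, which lies in $[0,2n^2]$.

Consider two consecutive rungs of a ladder. With probability at least $\frac12-D_i(Y_{i+1})$, the minimizer in $Y_i$ is unique and lies outside $Y_{i+1}$. In that event the minimum over $Y_{i+1}$ is larger by at least 1, and it is never smaller. So

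$$\Phi(Y_{i+1})-\Phi(Y_i)\ge\tfrac12-D_i(Y_{i+1}).$$

Summing shows that every ladder satisfies $L-2W\le4n^2+1$. Apply this inequality to the ladder obtained by keeping each rung independently with probability $1/2$. Taking expectations gives $(L-W)/2\le4n^2+1$, as claimed.

## 5 The Batched Covering Competitive Algorithm

### 5.1 Covering in Batches

Fix an integer $b\ge1$. Each round of the *$b$-covering algorithm* has two steps:

1. Call $L_1$ a total of $b$ times, each time on all second-player strategies obtained so far.
2. Call $L_2$ once, on all first-player strategies obtained so far.

The algorithm stops when $L_2$ reports failure, which happens in the first round that produces a perfect strategy. Bisecting the last batch with $\lceil\lg b\rceil$ further calls to $L_2$ identifies such a strategy. The case $b=1$ is the covering algorithm of [1]. The algorithm needs no knowledge of the criterion or its ladder number.

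### 5.2 Using an Arbitrary Randomization Criterion

**Theorem 5** *Let $L_1$ obey a criterion with ladder number $\lambda$, and let $L_2$ be arbitrary. Put $d=1+k'\ln|\mathcal X|$. The number $R$ of rounds of the $b$-covering algorithm satisfies*

$$\mathbb ER\le\lambda\left(1+\frac{4d}b\right).$$

*For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*

$$R\le\lambda\left(1+\frac{4\,(k'\ln|\mathcal X|+\ln(1/\varepsilon))}{b}\right).$$

*In particular, the original covering algorithm takes at most $5\lambda d$ rounds in expectation. With $b=\lceil d\rceil$, the expected number of rounds is at most $5\lambda$, and the expected total number of strategies is*

$$O(\lambda\,k'\lg|\mathcal X|).$$

**Proof:** The proof in [1] follows the size of the feasible set, which need not shrink quickly here. Instead, we show that the run itself contains a ladder of small overlap.

The run is finite, because each round but the last removes its own outputs from the feasible set. Let $h_t$ be the output of the $t$th call to $L_1$, and let $D_t$ be its conditional distribution given everything before that call. For each nonempty $B\subseteq\mathcal X$ with $|B|\le k'$, let $S_B=\{h:h\succ B\}$. There are at most $|\mathcal X|^{k'}$ such sets $B$. Define

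$$M_t^B=\mathbf 1[h_1,\dots,h_t\notin S_B]\;\exp\Big(\sum_{v\le t}D_v(S_B)\Big),$$

with $M_0^B=1$, and hold it constant once the run ends.

Since $(1-y)e^y\le1$, each $M^B$ is a nonnegative supermartingale. The maximal inequality for such processes gives $\Pr[\max_tM_t^B\ge e^z]\le e^{-z}$. Let $Z=\ln\max_{B,t}M_t^B$, so that $Z\ge0$. By a union bound,

$$\Pr[Z\ge k'\ln|\mathcal X|+z]\le e^{-z}\quad(z\ge0),\qquad\text{and hence}\qquad\mathbb EZ\le d. \tag{3}$$

Now fix any outcome of the run. Let $Y_1\supseteq\dots\supseteq Y_R$ be the feasible sets of its rounds, and write $D_{i,a}$ for the distribution used in the $a$th call of round $i$.

For $2\le j\le R$, let $B$ be the cover returned at the end of round $j-1$. No output of the first $j-1$ rounds belongs to $S_B$, and $Y_j\subseteq S_B$. Therefore

$$\sum_{i<j}\sum_{a=1}^bD_{i,a}(Y_j)\le\ln M^B_{(j-1)b}\le Z.$$

Summing over $j$, we find an index $a$ with

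$$\sum_{i<j\le R}D_{i,a}(Y_j)\le RZ/b.$$

The sequence $(Y_1,D_{1,a}),\dots,(Y_R,D_{R,a})$ is a ladder for the criterion. Lemma 1(a) holds for every ladder, however it was chosen. So in every outcome

$$R\le\lambda(1+4Z/b).$$

Both bounds on $R$ now follow from (3).

Finally, a round produces at most $b+k'$ strategies, and the bisection produces at most $k'\lceil\lg b\rceil$. For $b=\lceil d\rceil$ both quantities are $O(k'\lg|\mathcal X|)$, since $k'\le|\mathcal X|$. $\Box$

As in [1], the randomization may instead be placed on the second player.

**Corollary 6** *Let $L_2$ obey a criterion $\mathcal E$, and let $L_1$ be arbitrary. The covering algorithm ($b=1$) takes at most $1+\lambda(\mathcal E)(5+4\ln|\mathcal H|)$ rounds in expectation.*

**Proof:** For $h\in\mathcal H$, let $S_h$ be the family of covers of $\{h\}$ of size at most $k'$. If $L_1$ returns $h$ in round $j$, then no earlier output of $L_2$ lies in $S_h$, and the feasible set of $L_2$ in round $j$ is contained in $S_h$. These are the two properties of $S_B$ used above. Apply the same argument to the $R-1$ successful calls to $L_2$, taking the union bound over the $|\mathcal H|$ sets $S_h$. $\Box$

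Theorem 5 and Corollary 6 give the sufficiency in the following characterization. Lemma 3 and the remark after it give the necessity.

**Corollary 7** *Let $\mathcal D^{(n)}$ and $\mathcal E^{(n)}$ be criteria on $\{0,1\}^n$, for $n=1,2,\dots$.*

*(a) Some competitive algorithm has expected time polynomial in $n$, $\lg|\mathcal X|$ and $k'$, for all games and learners in which $L_1$ obeys $\mathcal D^{(n)}$, if and only if $\lambda(\mathcal D^{(n)})$ is polynomially bounded.*

*(b) Suppose that $k'=1$, that $L_1$ obeys $\mathcal D^{(n)}$, and that $L_2$ obeys $\mathcal E^{(n)}$. Expected time polynomial in $n$ can be guaranteed if and only if $\min\{\lambda(\mathcal D^{(n)}),\lambda(\mathcal E^{(n)})\}$ is polynomially bounded.*

*In both cases, the covering algorithm achieves polynomial time whenever any competitive algorithm does.*

### 5.3 Examples

#### 5.3.1 Particular Learners

With $b=\lceil d\rceil$, Theorem 5 gives the following bounds. Here $P$ is the set of perfect strategies.

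| First-player learner | Expected number of strategies |
|---|---|
| $(p,q)$-criterion | $O(k'\lg\lvert\mathcal H\rvert\lg\lvert\mathcal X\rvert/(p^2q))$ |
| Prior $\mu$ conditioned on feasibility | $O(k'\lg(2/\mu(P))\lg\lvert\mathcal X\rvert)$ |
| Random weights on $n$ bits | $O(k'n^2\lg\lvert\mathcal X\rvert)$ |

By Lemma 4(c), an adversary who switches among these learners during the run can at most add their bounds. By Lemma 4(d), a learner that follows one of the rules with probability $\gamma$ at each call, and otherwise returns any feasible strategy, loses at most a factor $1/\gamma$.

#### 5.3.2 Concept Learning

In the concept learning game of [1, Example 3], a hypothesis defeats an example if it labels the example correctly. The oracle refutes any set of wrong hypotheses with at most $k'$ examples. Suppose hypotheses have $n$-bit descriptions. Theorem 5 and Example 2 show that an algorithm for finding a minimum-weight consistent hypothesis suffices for exact learning, with an expected $O(n^2)$ oracle rounds. No sampler for the version space is needed.

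## 6 A Matching Lower Bound

Lemma 3 accounts for the factor $\lambda$ in Theorem 5. We now show that the whole product $\lambda k'\lg|\mathcal X|$ is needed for the $(p,q)$-criterion, including the uniform learner $p=q=1$.

**Theorem 8** *There are absolute constants $c,C>0$ with the following property. Let $0<p,q\le1$, and let $k,n_1,n_2$ be positive integers with*

$$\min\{n_1,n_2\}\ge C\lg\frac{2kn_1n_2}{pq}.$$

*There is a game with $|\mathcal H|\le2^{n_1}$, $|\mathcal X|\le2^{n_2}$ and specification number $k$, together with memoryless learners, such that $L_1$ obeys the $(p,q)$-criterion, $k'=k$, and the following holds. With probability at least $1/2$, any given competitive algorithm obtains no perfect strategy in its first $c\,kn_1n_2/(p^2q)$ calls to $L_1$.*

**Proof:** The first-player strategies will lie in levels of geometrically decreasing size. An opponent defeats strategies up to some level, together with a short list of cells above that level. The list lets $L_2$ postpone raising the level until many samples have been drawn.

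*Parameters.* Set

$$u=\lfloor1/p\rfloor,\qquad a=\lfloor n_1/2\rfloor,\qquad m=\lfloor n_2/8\rfloor,\qquad M=\left\lfloor\frac{kmu}{4\cdot10^5\,q}\right\rfloor,$$

$$T=uaM,\qquad J=u(a+1),\qquad N=2km,\qquad s_j=4T(T+1)\,2^{\,a+1-\lfloor j/u\rfloor}\quad(0\le j\le J).$$

For large $C$ we have $T=\Omega(kn_1n_2/(p^2q))$. The logarithms of $N$, $J$ and $T$ are all $O(\lg(2kn_1n_2/(pq)))$.

*The game.* There are levels $1,\dots,J$. Each level has $N$ cells, with $2m$ in each of $k$ groups. A cell at level $j$ consists of $s_j$ *ordinary* first-player strategies. There are also $T+1$ *special* first-player strategies: decoys $z_1,\dots,z_T$, and $h^*$.

A second-player strategy is a tuple $(g,i,y,S)$. Here $g$ is a group, $i\in\{0,\dots,J\}$ is a threshold, and $y\in\{0,\dots,T\}$. The set $S$ consists of cells of group $g$ above level $i$, and must satisfy

$$\sum_{\sigma\in S}(\operatorname{level}(\sigma)-i)\le m. \tag{4}$$

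This strategy defeats the ordinary strategies of group $g$ up to level $i$, the members of the cells in $S$, and $z_1,\dots,z_y$. It loses to everything else.

The only perfect strategy is $h^*$. The $k$ strategies $(g,J,T,\emptyset)$ form a teaching set. No smaller set does, since each opponent defeats ordinary strategies of only one group.

For fixed $g$ and $i$, give a set $S$ the weight $2^{-v}$, where $v$ is the left side of (4). Each set satisfying (4) has weight at least $2^{-m}$, so the number of such sets is at most

$$2^m\prod_{\delta\ge1}(1+2^{-\delta})^{2m}\le(2e^2)^m\le2^{4m}.$$

For large $C$ it follows that

$$|\mathcal X|\le k(J+1)(T+1)2^{4m}\le2^{n_2},\qquad|\mathcal H|\le NJs_0+T+1\le2^{n_1}.$$

*The learners.* On input $A$ not containing $h^*$, the learner $L_2$ returns one tuple $(g,i,y,S)$ for each group $g$. It takes $y$ to be the largest index of a decoy in $A$, or 0 if there is none. It takes the least $i$ for which the set $S$ of group-$g$ cells above level $i$ that meet $A$ satisfies (4). The choice $i=J$ always qualifies, and the $k$ tuples cover $A$.

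Fix an ordering of $\mathcal H$ that lists the ordinary strategies by increasing level and then the special ones. On feasible set $Y$, the learner $L_1$ gives probability $q/|Y|$ to each of the first $\lceil|Y|/u\rceil$ members of $Y$. Call such a choice a *regular draw*. With the remaining probability it returns the feasible decoy of least index, or $h^*$ if there is none. Since $1/u\ge p$, it obeys the $(p,q)$-criterion.

*Epochs.* Divide the first $T$ calls to $L_1$ into epochs $0,\dots,ua-1$ of $M$ calls each. During epoch $i$, the *load* of a group is the sum of $\max\{\operatorname{level}-i,0\}$ over all ordinary outputs so far in that group. Loads do not increase when the epoch changes. A call is *bad* if it makes a regular draw of a special strategy, or if it leaves some load greater than $m$.

Suppose no bad call precedes call $t\le T$. By induction, every decoy returned so far has index less than $t$, so $z_t$ is feasible. A draw that is not regular then returns a decoy of index at most $t$. Thus $h^*$ cannot appear unless some call is bad. It remains to show that a bad call occurs with probability at most $1/2$.

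*A single call.* Consider a call in epoch $i$ with no bad call before it, and let $Y$ be its feasible set. All current loads are at most $m$, and every input to $L_2$ has consisted of earlier outputs. So every opponent returned so far has threshold at most $i$. Above level $i$, these opponents defeat only cells that contain an earlier output, and there are at most $m$ such cells in each group. Hence $Y$ contains at least half the cells of every level above $i$, whichever opponents were passed to $L_1$.

Levels $i+1,\dots,i+u$ exist and have cell size at least $s_i/2$. So $|Y|\ge uNs_i/4$. For $\delta\ge1$, the probability that the output has group $g$ and level $i+\delta$ is at most

$$\frac{q\cdot2ms_{i+\delta}}{|Y|}\le\frac{4q}{uk}\,2^{-\lfloor\delta/u\rfloor}.$$

We claim that this probability is also at most

$$\eta\,2^{-\delta/12},\qquad\text{where }\eta=\frac{8q}{uk}. \tag{5}$$

The claim is immediate if $u\le12$ or $\delta\le12$. Suppose $u>12$, and let $Y^+$ be $Y$ without its ordinary strategies of level at most $i$. Then

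$$|Y^+|\le2uNs_i+T+1\le3uNs_i.$$

Since $Y^+$ is a final segment of $Y$, a regular draw can reach at most its first $\lceil|Y^+|/u\rceil\le3Ns_i$ members. Levels $i+1,\dots,i+12$ already supply at least $12(N/2)(s_i/2)=3Ns_i$ members. So the probability is zero for $\delta>12$, which proves (5).

*The first bad call.* At a call with no bad call before it, $Y$ contains a cell of level $J$, so $|Y|\ge4T(T+1)$. A regular draw of a special strategy then has probability at most $1/(4T)$. The first bad call is therefore of this kind with probability at most $1/4$.

For the loads, fix a group $g$ and an epoch $i$. Let $w$ be the sum of $\max\{\operatorname{level}-i,0\}$ over the group-$g$ outputs of epochs $0,\dots,i$, counting only calls with no bad call before them. By (5), a call in epoch $i'\le i$ multiplies the running value of $2^{w/24}$ by a factor whose conditional expectation is at most

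$$1+\sum_{v\ge1}\eta\,2^{-(i-i'+v)/12}\,2^{v/24}\le1+35\eta\,2^{-(i-i')/12}.$$

We have $\sum_{r\ge0}2^{-r/12}\le19$ and $\eta M\le m/50000$. Therefore

$$\mathbb E\,2^{w/24}\le\exp(35\cdot19\,\eta M)\le e^{m/70}.$$

Since $2^{1/24}\ge e^{1/35}$, Markov's inequality gives $\Pr[w>m]\le e^{-m/70}$.

If the first bad call overloads a group, then $w>m$ for that group and that epoch. This has probability at most $kua\,e^{-m/70}$, which is at most $1/4$ for large $C$. Together the two kinds of bad call have probability at most $1/2$. $\Box$

In this range of parameters, the optimal worst-case time under the hypotheses of [1, Theorem 4] is therefore

$$\Theta\!\left(\frac{k'}{p^2q}\lg|\mathcal H|\lg|\mathcal X|\right).$$

On the same game, the original covering algorithm obtains $k'+1$ strategies in every round but the last. It does incur the cost (1), so saving the factor $k'$ requires a change of algorithm.

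## 7 Open Questions and Future Directions

For an individual criterion, Lemma 3 and Theorem 5 differ by a factor $O(k'\lg|\mathcal X|)$. Theorem 8 shows that the factor is needed for the $(p,q)$-criteria. It is not needed for the unrestricted criterion, where $|U|$ rounds always suffice. It would be useful to determine the exact overhead for each criterion, and to know whether the $n^2$ in Example 2 can be lowered.

Our lower bounds concern competitive algorithms, which obtain strategies only from the learners. They do not settle the separate question in [1] about algorithms that may build strategies by other means. We have also counted strategies rather than the work done inside the learners. Example 2 suggests looking for strategy classes in which weighted optimization is efficient even though uniform sampling is not.

## 8 Conclusion

A randomized learner supports polynomial-time competitive learning exactly when it can climb every ranking in polynomial time. Near-uniform sampling is one way to achieve this, and optimizing random weights is another. The batched covering algorithm converts any bound on climbing time into a bound for all games. Under Rosin and Belew's original criterion, no competitive algorithm improves on it by more than a constant factor in the range of Theorem 8.
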